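# An Interior Coordinate Method Solving Monotone Linear and Sign-Definite Polynomial Complementarity Problems to Small Backward Error in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Explicit methods for monotone complementarity problems have cheap steps, but their complexity bounds depend polynomially on the scaling of the data. This paper presents a randomized interior method for which this dependence is polylogarithmic. The mapping may be any monotone affine mapping plus monotone polynomial mappings of fixed degree, each of whose components has coefficients of one sign. The problem must be posed on a box or be strictly feasible with relative margin $\varepsilon$. The output solves exactly a problem whose coefficients differ from the given ones by relative amounts at most $\varepsilon$, apart from an absolute change at most $\tau$ in the constant terms. The expected cost is $O(N\varepsilon^{-2}\log^8(NU/\varepsilon))$ real operations, where $N$ is the input size and $U$ bounds the range of the data, the box and $1/\tau$. We also show that no deterministic algorithm gives this guarantee in parallel time polynomial in $\varepsilon^{-1}\log(NU)$, unless PSPACE = EXP.

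*Mathematics subject classification:* 90C33, 65K15, 68W20
*Key words:* Monotone complementarity problems, Interior method, Componentwise backward error, Nearly linear time

## 1. Introduction

Given $F:R^n_+\to R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

Building on the logarithmic-quadratic proximal (LQP) method [2], He, Liao and Yuan [13] gave a prediction-correction method for monotone $F$ whose iterates are positive and given by explicit formulas. Their aim was to solve large problems, such as asymmetric traffic equilibria, at very low cost. They proved convergence but no bound on the cost.

The known bounds are of two kinds. Explicit methods depend polynomially on Lipschitz-type constants and the size of a solution [10, 21], or on a condition measure [5]. Path-following methods for monotone linear complementarity problems (LCP) depend only logarithmically on such quantities, but they solve linear systems [15].

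Both advantages have been combined for special problems that come from optimization and have nonnegative data. These include packing and covering programs [1, 6, 17, 20, 23] and nonnegative least squares [7]; see [9] for a related result on traffic with separable costs. For symmetric positive semidefinite systems, randomized coordinate descent [18] combined with a diagonal shift has the same effect. We are not aware of a published result of this kind for general monotone LCP.

In this paper we consider mappings of the form

$$F(x)=(S+K)x+q+\sum_e G^e(x). \tag{1.2}$$

Here $S$ is symmetric positive semidefinite, $K$ is skew-symmetric and $q$ is arbitrary. Each *block* $G^e$ is a polynomial mapping that is monotone on $R^n_+$ and *sign-definite*: within each component, all coefficients have the same sign.

With no blocks, (1.2) is the general monotone LCP, which contains linear and convex quadratic programming. Examples of blocks are monotone link costs with nonnegative coefficients, symmetric or not, and Lagrangian terms $(y\nabla g(x),-g(x))$ of a convex polynomial $g$ with nonnegative coefficients.

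We measure each residual against the terms from which it is computed. Put

$$w_j(x)=S_{jj}x_j+\sum_k|K_{jk}|x_k+|q_j|+\sum_e|G^e_j(x)|.$$

A point $z\in[0,b]^n$ is an *$(\varepsilon,\tau)$-solution on the box* if, for every $j$,

$$F_j(z)\ge-\varepsilon w_j(z)-\tau\ \text{ if } z_j<b,\qquad F_j(z)\le\varepsilon w_j(z)+\tau\ \text{ if } z_j>0. \tag{1.3}$$

For $b=\infty$ we call $z$ an *$(\varepsilon,\tau)$-solution of (1.1)*.

This is a componentwise backward error in the sense of Oettli and Prager [22]. Indeed, for suitable $\theta_j\in[-1,1]$, the point $z$ solves exactly the problem with components $F_j+\theta_j(\varepsilon w_j+\tau)$. Thus $K$, $q$, the diagonal of $S$ and the coefficients of the blocks change by relative amounts at most $\varepsilon$, and the constant terms change by at most $\tau$ more. The perturbed problem need not be monotone, and $z$ need not be close to a solution if the problem is ill conditioned.

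Our main result is that, for fixed degree, an $(\varepsilon,\tau)$-solution on a box can be found in

$$O\big(N\varepsilon^{-2}\log^8(NU/\varepsilon)\big)$$

expected operations, with $N$ and $U$ as in A1 below. Under A2 the output is an $(\varepsilon,\tau)$-solution of (1.1). In contrast with [13], the method changes one coordinate at a time. We show that such sequential behavior is unavoidable for deterministic methods unless PSPACE = EXP.

Several ingredients have precedents. The exponential decay of the gap function along best-response dynamics is known for monotone mappings [14]; see [12] for recent work on its discretization. Random coordinate steps driven by exponential weights appear in [11, 17], and counting multiplicative increments is standard for packing problems [23]. The new ingredients are a regularization whose strength follows $w(x)$ while monotonicity is preserved, and a potential that accommodates this changing scale.

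Section 2 describes the method, and Section 3 proves its contractive property. Section 4 establishes the accuracy of the output and counts the steps. Section 5 treats the running time, network equilibria and the obstruction to parallel algorithms. Section 6 concludes.

We use the following assumptions, the second only where stated.

**A1.** $F$ is given in the form (1.2), with degree at most $d$, where $d\ge1$. The number $N$ is $n$ plus the number of nonzero coefficients in (1.2). Their absolute values lie in $[1/U,U]$, where $U\ge2$. Moreover $0<\varepsilon\le\frac12$, $1/U\le\tau\le1$ and $1\le b\le U$.

**A2.** There is a point $\hat x$, with all entries at least $1/U$, such that

$$F_j(\hat x)\ge\varepsilon w_j(\hat x)+\tau\ \ \text{for all } j,\qquad b\ge 2\,\hat x^TF(\hat x)/\min_jF_j(\hat x).$$

The method does not need to know $\hat x$.

## 2. The Proposed Method

The constant mapping $q$ is monotone and sign-definite. So is each mapping with the two components $K_{jk}x_k$ and $-K_{jk}x_j$ in positions $j$ and $k$. From now on we count these among the blocks, so that

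$$F(x)=Sx+\sum_eG^e(x),\qquad w_j(x)=S_{jj}x_j+\sum_e|G_j^e(x)|.$$

The parameters are

$$\Lambda=\log(NU/\varepsilon),\quad \ell=20d^2\Lambda,\quad L=10d\ell,\quad \bar t=20\ell,$$

$$\delta=\frac{\varepsilon}{16\ell},\qquad \theta=\frac{\delta}{16L},\qquad \gamma=\frac{\theta}{\bar t+1},\qquad a=\frac{\tau}{8NU^d}.$$

Let $\alpha$ be the largest number not exceeding $\delta\gamma/(96dL)$ for which $\alpha^{-1}\log(b/a)$ is an integer. Then $\ell\ge27$ and

$$1/\alpha\le2\cdot10^9d^3\ell^5\varepsilon^{-2}\le e^{2\ell}. \tag{2.1}$$

Write $X=[a,b]^n$.

Let $\kappa^e_j\in\{1,-1\}$ be the sign of the coefficients of $G^e_j$, chosen arbitrarily if $G_j^e\equiv0$. Define $\varphi^e(x)$ by $\varphi^e_j(x_j)=x_j^{1+\delta\kappa^e_j}$, and put

$$T^e_j(x)=(\varphi^e_j)'(x_j)\,G^e_j(\varphi^e(x)). \tag{2.2}$$

The regularized mapping and its magnitude are

$$T_j(x)=\delta(S_{jj}x_j+\tau\log x_j)+\sum_eT^e_j(x),\qquad m_j(x)=S_{jj}x_j+\tau+\sum_e|T^e_j(x)|. \tag{2.3}$$

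Finally, let $\psi(s)=\log(1+e^s)$ and $\sigma(s)=\psi'(s)=e^s/(1+e^s)$.

The method runs on an artificial clock $t$. It keeps an iterate $x\in X$ and an average $\bar x$ of past iterates.

**Step 0.** Set $t=0$ and $x=\bar x=(a,\dots,a)^T$.

**Step 1.** (Coordinate steps) For $0\le t\le\bar t$, let $\bar x$ follow $d\bar x/dt=x-\bar x$, and put

$$\rho_j=\frac{T_j(x)+(S\bar x)_j}{\gamma m_j(x)},\qquad s_j^\pm=\mp\rho_j-t,$$

$$v_j^+=(b-x_j)\sigma(s_j^+),\qquad v_j^-=(x_j-a)\sigma(s_j^-),\qquad \Delta_j^\pm=(e^{\pm\alpha}-1)x_j. \tag{2.4}$$

For each $j$ and each sign, the step $x_j\leftarrow e^{\pm\alpha}x_j$ occurs at random with rate $v_j^\pm/|\Delta_j^\pm|$.

**Step 2.** (Test) With $Z(x)=T(x)+Sx$, check that for all $j$

$$Z_j(x)\ge-\theta m_j(x)\ \text{ if } x_j<b,\qquad Z_j(x)\le\theta m_j(x)\ \text{ if } x_j>a. \tag{2.5}$$

If the test fails, go to Step 0.

**Step 3.** Replace the entries of $x$ equal to $a$ by zero, and output the resulting vector $z$.

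**Remark 1.** Every $x_j$ stays on the finite grid $\{a,ae^\alpha,\dots,b\}$, because the outward rate vanishes at both ends. In particular all iterates are positive.

**Remark 2.** To first order in $\delta$, the mapping $Z$ is $F$ plus logarithmic terms and the gradient of a diagonal quadratic. This resembles the LQP regularization. Here, however, each logarithmic term is attached to a monomial of $F$ and shrinks with it.

**Remark 3.** The upward rates can be very large, but the downward rates are at most $2/\alpha$. This asymmetry will bound the number of steps. The average $\bar x$ allows us to use only the diagonal of $S$ in the magnitude $m$.

## 3. Contractive Property of the Generated Process

We first show that a monotone matrix with bounded row sums has a small spectral norm. The decomposition into level sets is a familiar device; compare [3].

**Lemma 3.1** *Let $\pi$ be a positive probability vector and $\langle f,g\rangle=\sum_j\pi_jf_jg_j$. Suppose that $\langle Yf,f\rangle\ge0$ for all $f$, and that $\sum_k|Y_{jk}|\le1$ for all $j$. Then the operator norm of $Y$ for this inner product is at most $6+\frac32\log(1/\pi_{\min})$.*

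*Proof.* First let $f,g$ have entries in $\{0,\pm1\}$ and supports $A,B$. The row sums give $|\langle Yf,g\rangle|\le\pi(B)$. The Cauchy-Schwarz inequality for the semidefinite form $\langle Yf,g\rangle+\langle Yg,f\rangle$ gives

$$|\langle Yf,g\rangle|\le|\langle Yg,f\rangle|+2\sqrt{\langle Yf,f\rangle\langle Yg,g\rangle}\le\pi(A)+2\sqrt{\pi(A)\pi(B)}.$$

Use the first bound if $\pi(B)\le\pi(A)$ and the second otherwise. In both cases $|\langle Yf,g\rangle|\le3\sqrt{\pi(A)\pi(B)}$.

A general $f$ equals $\int_0^\infty\operatorname{sign}(f)1_{\{|f|>s\}}\,ds$. Hence

$$|\langle Yf,g\rangle|\le3I(f)I(g),\qquad I(f)=\int_0^\infty\pi(|f|>s)^{1/2}ds.$$

If $\langle f,f\rangle=1$, then $|f|\le R:=\pi_{\min}^{-1/2}$, and

$$I(f)\le1+\Big(\int_1^R2s\,\pi(|f|>s)\,ds\Big)^{1/2}\Big(\int_1^R\frac{ds}{2s}\Big)^{1/2}\le1+\tfrac12\sqrt{\log(1/\pi_{\min})}.$$

The assertion follows. $\square$

For $x\in X$, let $J$ be the Jacobian of $T$, and define

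$$\|v\|_x^2=\sum_j\frac{m_j}{x_j}v_j^2,\qquad H_{jk}=\frac{\partial m_j}{\partial x_k}\ \ (k\ne j),\qquad H_{jj}=\frac{2d\,m_j}{x_j}.$$

**Lemma 3.2** *For $x\in X$ the following hold.*

*(a) $|Z_j-F_j|\le\frac\varepsilon8(w_j+\tau)$, $\ m_j\le2(w_j+\tau)$, and $|T_j|\le m_j\le e^\ell$.*

*(b) $v^TJv\ge\delta\|v\|_x^2$ for all $v$.*

*(c) $0\le H_{jk}\le2d\,m_j/x_k$. Both $\partial T_j/\partial x_k$ and $\partial m_j/\partial x_k$ are sums of terms whose absolute values add up to at most $H_{jk}$. Each term is a power of $x_k$, with exponent in $[-3d,3d]$, times a factor independent of $x_k$.*

*(d) $V^THV\le L\|V\|_x^2$ for all $V\ge0$.*

*Proof.* On $X$ we have $|\log x_k|\le5d\Lambda$. A term $c\,x^\nu$ of $G^e_j$ becomes the term

$$c\,(1+\delta\kappa^e_j)\,x^\beta,\qquad \beta_k=(1+\delta\kappa^e_k)\nu_k+\delta\kappa^e_j1_{\{k=j\}},$$

of $T^e_j$. Here $\sum_k|\beta_k|\le2d$, and $\beta_k\ge0$ for $k\ne j$. This gives (c).

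The logarithm of the ratio of the two terms is at most $2\delta+5\delta d(d+1)\Lambda\le\varepsilon/16$ in absolute value. Also $\delta|S_{jj}x_j+\tau\log x_j|\le\frac{\varepsilon}{16}(S_{jj}x_j+\tau)$. Together with the bounds on the coefficients, these estimates give (a). The same bounds show that each nonzero $x_j|T^e_j|$ lies in $[e^{-\ell},e^\ell]$.

Let $D$ be the diagonal Jacobian of $\varphi^e$. The Jacobian of $T^e$ is

$$J^e=D\,(G^e)'(\varphi^e(x))\,D+\delta\operatorname{diag}(|T^e_j|/x_j).$$

The first summand has a nonnegative quadratic form, because $G^e$ is monotone. The derivative of the first term of $T_j$ in (2.3) is $\delta(S_{jj}x_j+\tau)/x_j$. Summing gives (b).

For (d), fix $e$. If $G^e_j\equiv0$, then row $j$ of its Jacobian vanishes, and monotonicity forces column $j$ to vanish too. We may therefore restrict to indices with $G^e_j\not\equiv0$. Apply Lemma 3.1 with

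$$\pi_j\ \text{proportional to}\ x_j|T^e_j|,\qquad Y_{jk}=\frac{J^e_{jk}x_k}{2d\,|T^e_j|}.$$

Since $1/\pi_{\min}\le e^{3\ell}$, we obtain

$$|u^TJ^ev|\le(12d+9d\ell)\|u\|_e\|v\|_e,\qquad \|v\|_e^2:=\sum_j|T^e_j|v_j^2/x_j.$$

For $k\ne j$ we have $H_{jk}=\sum_e\kappa^e_jJ^e_{jk}$. Take $u_j=\kappa^e_jV_j$ and $v=V$. Removing the diagonal of $J^e$ costs at most $2d\|V\|_e^2$. Summing over $e$ and adding the diagonal of $H$ gives $V^THV\le(16d+9d\ell)\|V\|_x^2\le L\|V\|_x^2$. $\square$

**Lemma 3.3** *For $s\in R$ and $t\ge0$, writing $\psi=\psi(s)$ and $\sigma=\sigma(s)$, we have $\sigma\le\psi\le e^s$ and*

$$\psi\le\sigma\psi+\sigma,\qquad -t\sigma\le\psi-(s+t)\sigma\le e^{-t},\qquad |s+t|\,\sigma'(s)\le2t\sigma+e^{-t}. \tag{3.1}$$

*Proof.* We have $\psi=-\log(1-\sigma)$, so $\sigma\le\psi\le\sigma/(1-\sigma)=e^s$. This also gives the first inequality of (3.1). Next, $h:=\psi-s\sigma$ equals $-\sigma\log\sigma-(1-\sigma)\log(1-\sigma)$. Therefore

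$$0\le h\le\sigma(1-\log\sigma)\le t\sigma+e^{-t},$$

which gives the second. Finally $\sigma'=\sigma(1-\sigma)$ and $s=\log\sigma-\log(1-\sigma)$, so $|s|\sigma'\le h$. This gives the third. $\square$

We measure progress by $W=P+E$, where

$$P=\sum_j\big[(b-x_j)Q_j^++(x_j-a)Q_j^-\big],\qquad Q_j^\pm=\gamma m_j\psi(s_j^\pm),\qquad E=\tfrac12(x-\bar x)^TS(x-\bar x).$$

Thus $P$ is a smoothed gap function which disregards residuals smaller than $\gamma t\,m_j$.

**Theorem 3.1** *Under A1, every run of Step 1 satisfies $\mathbb E\,W(t)\le e^{3\ell-t/2}$ for $0\le t\le\bar t$.*

*Proof.* The rates are bounded and $W$ is smooth. By Dynkin's formula, it suffices to estimate the expected rate of change $\mathcal LW$ at a given state. Put

$$v=v^+-v^-,\qquad \bar v=v^++v^-,\qquad \hat\sigma_j^\pm=\sigma(s_j^\pm)+e^{-t},$$

$$V_j=(b-x_j)\hat\sigma_j^++(x_j-a)\hat\sigma_j^-.$$

Since $s_j^++s_j^-=-2t$, one of the two numbers $\sigma(s^\pm_j)$ is at most $e^{-t}$. Hence

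$$\bar v_j\le V_j\le|v_j|+3be^{-t}. \tag{3.2}$$

Regard $Q_j^\pm$ as a function of $T_j$, $m_j$, $(S\bar x)_j$ and $t$. By (3.1),

$$\frac{\partial Q_j^\pm}{\partial T_j}=\mp\sigma(s_j^\pm),\qquad \Big|\frac{\partial Q_j^\pm}{\partial m_j}\Big|\le\gamma(t+1)\hat\sigma_j^\pm\le\theta\hat\sigma_j^\pm,\qquad \frac{\partial Q_j^\pm}{\partial t}=-\gamma m_j\sigma(s_j^\pm). \tag{3.3}$$

We split the effect on $P$ of a step in coordinate $k$ into two parts. First $T$ and $m$ change while the weights $b-x_j$ and $x_j-a$ stay fixed. Then the two weights with index $k$ change.

*Change of $T$ and $m$.* Along the step, Lemma 3.2(c) gives $|d\rho_j/d\log x_k|\le2d(1/\gamma+|\rho_j|)$. Since $|\rho_j|=|s_j^\pm+t|$, the last inequality of (3.1) yields

$$\Big|\frac{d\hat\sigma_j^\pm}{d\log x_k}\Big|\le2d\Big(\frac1\gamma+2t+1\Big)\hat\sigma_j^\pm\le\frac{4d}\gamma\hat\sigma_j^\pm.$$

Put $\eta=8d\alpha/\gamma\le\delta/(12L)$. During the step, $\hat\sigma_j^\pm$ changes by at most $\eta$ times its initial value. By Lemma 3.2(c), each of $\partial T_j/\partial x_k$ and $\partial m_j/\partial x_k$ changes by at most $\eta H_{jk}$.

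By (3.3), at every point of the step the derivative of $P$ with respect to $x_k$, with fixed weights, therefore differs from $-\sum_jv_jJ_{jk}$ by at most

$$(3\eta+4\theta)\sum_jV_jH_{jk}\le\frac{\delta}{2L}\sum_jV_jH_{jk}.$$

Here $v,V,J,H$ are evaluated before the step. Multiply by the step lengths and their rates, and sum over $k$ and both signs. By Lemma 3.2(b), (d) and (3.2), the contribution to $\mathcal LP$ is at most

$$-v^TJv+\frac\delta{2L}V^THV\le-\delta\|v\|_x^2+\frac\delta2\|V\|_x^2\le9b^2e^{-2t}\sum_j\frac{m_j}{x_j}. \tag{3.4}$$

*Change of the weights.* This adds $\Delta_k^\pm(Q_k^--Q_k^+)$ to $P$, with $Q_k^\pm$ evaluated after the step. By (3.3) and Lemma 3.2(c), each $Q_k^\pm$ has changed by at most $8d\alpha m_k$. So the contribution to $\mathcal LP$ is at most

$$\sum_kv_k(Q_k^--Q_k^+)+16d\alpha\sum_km_k\bar v_k.$$

Since $\sigma(s)\le\psi(s)\le e^s$, we have $v_k^+Q_k^-+v_k^-Q_k^+\le bm_ke^{-2t}$. The contribution is thus at most

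$$-\sum_k(v_k^+Q_k^++v_k^-Q_k^-)+16d\alpha\sum_km_k\bar v_k+be^{-2t}\sum_km_k. \tag{3.5}$$

*Change of $t$ and $\bar x$.* By (3.3), these contribute to $\mathcal LP$ the amount

$$-\gamma\sum_km_k\bar v_k-v^TS(x-\bar x). \tag{3.6}$$

*Change of $E$.* The motion of $\bar x$ contributes $-2E$. A step of size $\Delta$ in coordinate $k$ adds $\Delta(S(x-\bar x))_k+\frac12S_{kk}\Delta^2$. Since $|\Delta|\le2\alpha x_k$ and $S_{kk}x_k\le m_k$,

$$\mathcal LE\le-2E+v^TS(x-\bar x)+\alpha\sum_km_k\bar v_k. \tag{3.7}$$

Now add (3.4)–(3.7). The terms $v^TS(x-\bar x)$ cancel. The first inequality of (3.1) gives

$$P\le\sum_k(v_k^+Q_k^++v_k^-Q_k^-)+\gamma\sum_km_k\bar v_k,$$

and $17d\alpha\le\gamma/2$. The terms containing $e^{-2t}$ total at most $10nb^2e^{2\ell-2t}\le e^{3\ell-2t}$. Consequently

$$\mathcal LW\le-\tfrac12W+e^{3\ell-2t}.$$

Initially $E=0$ and $P\le3nbe^\ell\le e^{2\ell}$. Integration gives $\mathbb E\,W(t)\le e^{-t/2}(e^{2\ell}+\frac23e^{3\ell})$, which proves the theorem. $\square$

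## 4. Convergence of the Proposed Method

**Theorem 4.1** *Under A1, each run passes the test (2.5) with probability at least $\frac12$, and the output is an $(\varepsilon,\tau)$-solution on $[0,b]^n$. In one run, the expected number of steps in each coordinate is at most $82\ell/\alpha$.*

*Proof.* By Theorem 3.1 and Markov's inequality, $W(\bar t)\le2e^{-7\ell}$ with probability at least $\frac12$. Suppose this happens.

If $x_j>a$, then $x_j-a\ge\alpha a\ge e^{-3\ell}$. Since $\psi(s)\ge s$,

$$T_j(x)+(S\bar x)_j-\gamma\bar t\,m_j\le Q_j^-\le2e^{-4\ell}.$$

Moreover $|(S(x-\bar x))_j|\le\sqrt{2S_{jj}E}\le e^{-3\ell}$. As $2e^{-3\ell}\le\gamma\tau\le\gamma m_j$, we obtain $Z_j(x)\le\gamma(\bar t+1)m_j=\theta m_j$. If $x_j<b$, then $b-x_j\ge\alpha a$, and the same argument with $Q_j^+$ gives $Z_j(x)\ge-\theta m_j$. So the test is passed.

Now let $x$ be any point that passes the test. Lemma 3.2(a) gives

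$$|Z_j-F_j|+\theta m_j\le\tfrac\varepsilon4(w_j+\tau)\quad\text{on } X. \tag{4.1}$$

Step 3 changes each of $F_j$ and $w_j$ by at most $NaU^d=\tau/8$. Together with (2.5) and (4.1), this proves (1.3).

Finally, the downward rate of $x_j$ is at most $1/(1-e^{-\alpha})\le2/\alpha$. The expected number of downward steps is therefore at most $2\bar t/\alpha$. The upward steps outnumber the downward ones by at most $\alpha^{-1}\log(b/a)\le2\ell/\alpha$. The expected total is at most $(4\bar t+2\ell)/\alpha=82\ell/\alpha$. $\square$

**Theorem 4.2** *Under A1 and A2, every entry of the output is smaller than $b$. Hence the output is an $(\varepsilon,\tau)$-solution of (1.1).*

*Proof.* Let $x$ pass the test. By (2.5), there are constants $\theta_j\in[-\theta,\theta]$ such that $x$ solves the variational inequality on $X$ for the mapping $\tilde Z_j=Z_j+\theta_jm_j$.

By Lemma 3.2(b)–(d), the Jacobian of $\tilde Z$ at any $y\in X$ has quadratic form at least $(\delta-\theta L)\|v\|_y^2\ge0$. So $\tilde Z$ is monotone on $X$. Assumption A2 implies $\hat x\in X$, and therefore

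$$\tilde Z(\hat x)^T(x-\hat x)\le\tilde Z(x)^T(x-\hat x)\le0.$$

By (4.1) and A2, $\frac34F(\hat x)\le\tilde Z(\hat x)\le\frac54F(\hat x)$. Thus $\frac34x_jF_j(\hat x)\le\frac54\hat x^TF(\hat x)$, which gives $x_j\le\frac56b$. $\square$

## 5. Implementation Details and Applications

### 5.1 Implementation details

We count arithmetic operations, comparisons, rounding, exponentials, logarithms and uniform random draws on real numbers at unit cost.

**Theorem 5.1** *Under A1, the method can be implemented in $O(N\varepsilon^{-2}d^4\ell^8)$ expected operations. For fixed $d$ this is $O(N\varepsilon^{-2}\log^8(NU/\varepsilon))$.*

*Proof.* Store the terms of $T$, together with $T$, $m$, $Sx$ and $g=e^tS(x-\bar x)$. The vector $g$ is constant between steps, and $S\bar x=Sx-e^{-t}g$. A step $\Delta$ in coordinate $k$ adds $e^t\Delta$ times column $k$ of $S$ to $g$.

Such a step requires $O(N_k)$ updates, where $N_k$ counts that column's nonzero entries and the terms involving $x_k$. We have $\sum_kN_k=O(dN)$. By Theorem 4.1, one run makes $O(dN\ell/\alpha)$ row updates in expectation.

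The step times are generated by thinning [19]. Between updates of row $j$, we have $\rho_j(t)=A+Be^{-t}$ with known constants $A,B$. The rate of a given step is $c\,\sigma(s_j^\pm)$ with a known constant $c\le e^{4\ell}$. Let $i$ be the integer $\lceil\mp\rho_j-\lfloor t\rfloor\rceil$, clipped to $[-\lceil4\ell\rceil,0]$. Propose the step at rate $ce^i$, and accept it with probability $\sigma(s_j^\pm)e^{-i}\le1$.

If $i$ is at its lower limit, the proposal rate is at most 1. Otherwise the acceptance probability is at least $e^{-2}/2$. So the expected number of proposals is at most $2e^2$ times that of the steps, plus $2n\bar t$.

Between row updates and integer times, $i$ is monotone. It therefore changes $O(\ell)$ times, at instants given by a logarithm. Keep the next proposal or change for each row and sign in a priority queue, at cost $O(\log(2n))=O(\ell)$ per event.

One run then costs $O(dN\ell^3/\alpha)$ in expectation, including the test. The runs are independent and each succeeds with probability at least $\frac12$. The bound follows from (2.1). $\square$

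### 5.2 Network equilibrium problems

In the model of [13, Section 5.2], $A$ and $B$ are the incidence matrices of paths with links and with origin/destination pairs. The link costs are $c(f)$, and pair $\omega$ has disutility $q_\omega-\mu_\omega g_\omega$ at demand $g_\omega$, where $q_\omega,\mu_\omega>0$.

Suppose that $c$ is a monotone polynomial mapping with nonnegative coefficients and positive constant terms. This holds for both test networks of [13]. There the nonlinear terms are separable and increasing, and the linear part has a diagonally dominant symmetric part.

Take as variables the path flows $x$, link flows $f$, link prices $\pi$, pair prices $\lambda$ and demands $g$, with

$$F_x=A\pi-B\lambda,\qquad F_f=c(f)-\pi,\qquad F_\pi=f-A^Tx,$$

$$F_\lambda=B^Tx-g,\qquad F_g=\lambda+\operatorname{diag}(\mu)g-q.$$

This mapping has the form (1.2). At a solution, positivity of the costs forces $f=A^Tx$ and $g=B^Tx$, and $x$ is an equilibrium.

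To check A2, choose positive values of $g,x,f,\pi,\lambda$ in this order so that the positive part of every component is at least twice its negative part. Then $F\ge w/3$ at this point. Hence A2 holds for $\varepsilon\le\frac16$, small $\tau$ and large $b$, and for fixed degree $U$ is polynomial in the size and range of the data.

Theorems 4.2 and 5.1 therefore apply, with $N$ proportional to the total length of the listed paths plus the number of cost coefficients. Linear side constraints, such as link capacities, add only skew-symmetric and constant terms. They are covered whenever A2 remains valid.

### 5.3 An obstruction to parallel methods

One might hope for the same guarantee from $(\Lambda/\varepsilon)^{O(1)}$ iterations that update all coordinates at once, as in [13]. A deterministic method of that kind, using evaluations of $F$, sums and coordinatewise arithmetic with $(\Lambda/\varepsilon)^{O(1)}$ bits, is a uniform circuit of depth $(\Lambda/\varepsilon)^{O(1)}$. It can therefore be simulated in that much work space [4]. The next theorem applies to all such methods.

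**Theorem 5.2** *Consider mappings $F(x)=Kx+q$ that satisfy A1 and A2, with rational data whose denominators are at most $U$. If a deterministic algorithm always finds an $(\varepsilon,\tau)$-solution of (1.1) lying in $[0,b]^n$ in work space $(\Lambda/\varepsilon)^{O(1)}$, then PSPACE = EXP.*

*Proof.* We use the theorem of Feige and Kilian [8]. For every language in EXP there is a randomized polynomial-time referee who exchanges polynomially many private messages with two competing players. The value of the resulting game, namely the acceptance probability under optimal play, is at least $\frac23$ for strings in the language and at most $\frac13$ for other strings. Below, "poly" means polynomial in the length of the string.

Write this game in sequence form [16]. Each player has a tree of height at most $h=\mathrm{poly}$ and size $2^{\rm poly}$, whose nodes alternate between information sets $I$ and sequences $r$. Let $I(r)$ and $p(I)$ denote parents, and write $r\in I$ if $I(r)=I$. The root $I_0$ has the empty sequence as its only child.

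A *plan* is a vector $x\ge0$ with $\sum_{r\in I}x_r=x_{p(I)}$, where $x_{p(I_0)}:=1$. The value is

$$\mathrm{val}=\max_x\min_yx^TAy$$

over plans of the two players. The entries of $A\ge0$ are probabilities over the referee's coins, so they are computable in polynomial space. Add $2^{-\rm poly}$ to every entry in the row of the empty sequence, changing the value by at most $\frac1{100}$.

Introduce variables $u_I$ and $v_I$ for the information sets of the first and second player, and define

$$F_{x_r}=u_{I(r)}-\sum_{p(I)=r}u_I-(Ay)_r,\qquad F_{u_I}=x_{p(I)}-\sum_{r\in I}x_r,$$

$$F_{y_r}=(A^Tx)_r+\sum_{p(I)=r}v_I-v_{I(r)},\qquad F_{v_I}=\sum_{r\in I}y_r-y_{p(I)}.$$

This is an affine mapping with a skew-symmetric matrix.

To verify A2, choose $x$ from the root downward, dividing half of each parent value equally among the children. Choose $y$ in the same way with twice the parent value. Take $v$ constant and small, and choose $u$ large enough from the leaves upward. With positive values in the range $2^{\pm\rm poly}$, the positive part of each component can then be made at least twice its negative part. So A2 holds for $\varepsilon\le\frac16$, some $b=2^{\rm poly}$ and every sufficiently small $\tau=2^{-\rm poly}$.

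Let $(x,u,y,v)$ be an $(\varepsilon,\tau)$-solution with entries at most $b$, and put $c=(1+\varepsilon)/(1-\varepsilon)$. The negative part of every component is at most $c$ times its positive part, plus $2\tau$. The reverse inequality holds whenever the corresponding variable is positive. Assume $\varepsilon\le1/h$, and write $\lesssim$ for inequality up to a factor $1+O(h\varepsilon)$ and an additive error $\tau(2Nb)^{O(1)}$.

Normalize $x$ and $y$ at each information set, from the root downward. The inequalities for $F_u$ and $F_v$ show that the resulting plans satisfy $x\lesssim x'$ and $y'\lesssim y$. Induction from the leaves, using the inequalities for $F_y$ and $F_x$, gives

$$v_{I_0}\lesssim\min_{y''}(x')^TAy''\le\mathrm{val}\le\max_{x''}(x'')^TAy'\lesssim u_{I_0},$$

where $x'',y''$ range over plans.

The reverse inequalities give, for each information set of the first player,

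$$x_{p(I)}u_I\le c^2\sum_{r\in I}x_r\Big((Ay)_r+\sum_{p(I')=r}u_{I'}\Big)+O(\tau Nb).$$

Summing through the tree yields $u_{I_0}\lesssim x^TAy$. In the same way, the second player's tree yields $x^TAy\lesssim v_{I_0}$. Hence $\mathrm{val}\lesssim v_{I_0}\lesssim\mathrm{val}$.

Take $\varepsilon=1/(Ch)$ with a large constant $C$, and then $\tau=2^{-\rm poly}$ small enough. The entry $v_{I_0}$ is within $\frac1{10}$ of the value and so decides membership. Both $\Lambda$ and $1/\varepsilon$ are polynomial, and every input bit of the complementarity problem can be recomputed in polynomial space. Thus the language is in PSPACE. $\square$

## 6. Conclusion

For mappings of the form (1.2), posed on a box or satisfying A2, explicit interior steps reach componentwise backward error $\varepsilon$ at a cost that is nearly linear in the input size for fixed $\varepsilon$ and degree. The scaling of the data enters only through logarithms. This covers general monotone LCP under the same conditions, as well as the traffic model of [13]. Unless PSPACE = EXP, no deterministic method gives the same guarantee in parallel time polynomial in $\Lambda/\varepsilon$.

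The constants in our parameters are far too conservative for computation, and we report no experiments. The proof does not cover monotone polynomial mappings that admit no decomposition (1.2). Extending the result to them, and improving the factor $\varepsilon^{-2}$, remain open here.
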